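# On the best possible function approximation error for risk-sensitive policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive policy evaluation with $M$ linear features replaces the Perron root $\lambda$ of an $s\times s$ matrix $A$ by that of a projected matrix $B$. The available error bounds in terms of $\epsilon=\|A-B\|$ carry either the exponent $1/s$ or an eigenvector condition number. We determine how far they can be improved. For the algorithm of Basu et al. we find the exact worst-case underestimate. Among all methods that use the statistics of $k$ consecutive transitions, the best possible error in $\lambda$ is $\epsilon^{k/(M+k)}$, up to absolute constants. When $\lambda$ is bounded below, the best possible error in the cost $\ln\lambda$ has order $\epsilon^{k/M}$, and we compute its exact asymptotic constant. An error linear in $\epsilon$ can therefore be guaranteed if and only if $k\ge M$.

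## I. Introduction

The average cost of a Markov chain is determined by the stationary law of one transition cost. The risk-sensitive cost is not. It equals $\ln\lambda$, where $\lambda$ is the Perron root of a matrix $A$ indexed by the whole state space. Basu, Bhattacharyya and Borkar [1] approximate it using $M$ features. Their algorithm converges to the Perron root $\mu$ of a projection $B$ of $A$, and it serves as the critic in a recent actor-critic scheme [3].

The bound on $\ln(\lambda/\mu)$ in [1] depends on $\epsilon=\|A-B\|$ through $\epsilon^{1/s}$, where $s$ is the number of states. That paper asks for a better one. Karmakar and Bhatnagar [2] obtain a bound linear in $\epsilon$, but its coefficient depends on a Perron vector of the unknown matrix $A$. This leaves open what a small residual $\epsilon$ guarantees by itself, for this algorithm or any other.

We answer this question. Normalize $\|B\|\le1$, and let an estimator know the exact joint law of the features and costs along $k$ consecutive transitions. The algorithms of [1], [2] have $k=1$. For all $M,k\ge1$ and $\epsilon\le1$, the smallest worst-case error in $\lambda$ lies between
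$$\tfrac12\,\epsilon^{k/(M+k)}\qquad\text{and}\qquad 8\,\epsilon^{k/(M+k)}.$$
With the features and norm of [2], and with $\lambda\ge e^{-\kappa}$, the smallest worst-case error in $\ln\lambda$ is
$$(1+o(1))\;\frac{e^{\kappa}}2\Big(2(1-e^{-\kappa})^{M-1}(e^{\kappa}\epsilon)^k\Big)^{1/M}\qquad(\epsilon\to0). \tag{1}$$
An explicit estimator storing $O(kM^2)$ numbers attains both orders and comes within a factor $2$ of (1). None of these quantities depends on $s$.

Section II fixes the setting and Section III reviews earlier bounds. Section IV proves the upper bounds, including the exact one for the algorithm of [1]. Section V proves the lower bounds and (1). Section VI shows that neither bounded costs nor a longer lookahead removes the obstruction. Section VII concludes.

## II. Preliminaries and Background

A *problem* consists of an irreducible aperiodic chain $\{X_n\}$ on $s$ states with transition matrix $P=[p(j|i)]$, a real cost $c(i,j)$, and an $s\times M$ matrix $\Phi$ of rank $M$ with rows $\phi(i)^T$. Write $r(\cdot)$ for the spectral radius. Put $A=[e^{c(i,j)}p(j|i)]$ and $\lambda=r(A)$. Then
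$$\ln\lambda=\lim_{n\to\infty}\frac1n\ln \mathbb E\Big[e^{\sum_{m<n}c(X_m,X_{m+1})}\Big].$$
Let $\pi$ be the stationary distribution, $D=\operatorname{diag}(\pi)$, and
$$\Psi=(\Phi^TD\Phi)^{-1}\Phi^TD,\qquad \Pi=\Phi\Psi,\qquad B=\Pi A,\qquad E=A-B.$$
The approximation of [1] is $\mu=r(B)=r(\Psi A\Phi)$.

As in [2], the default norm is the $\ell_1$ operator norm $\|\cdot\|_1$, and the default assumption on the features is:

$(\star)$ In each row of $\Phi$, one entry is positive and the others are zero.

Under $(\star)$ we have $\Psi\ge0$. Rescaling the columns of $\Phi$ does not change $\Pi$. We call $\Phi$ *normalized* if its columns sum to one, and then $\|\Phi x\|_1=\|x\|_1$.

Let $\mathcal L_k$ be the stationary law of
$$\big(\phi(X_0),\,c(X_0,X_1),\,\phi(X_1),\dots,c(X_{k-1},X_k),\,\phi(X_k)\big).$$
A *$k$-step estimator* is an arbitrary real function $T$ of $\mathcal L_k$. It has unlimited data and computation, and it observes features and costs but not state labels.

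Adding a constant to $c$ multiplies $A,B,\lambda,\mu$ by a common factor, so we may fix the scale. Let $\mathcal C$ be the class of problems, of any size $s$, with $M$ features satisfying $(\star)$, $\|B\|_1\le1$ and $\|E\|_1\le\epsilon$. For $\kappa>0$, let $\mathcal C_\kappa$ be the subclass with $\lambda\ge e^{-\kappa}$. Define
$$\Delta_k=\inf_T\sup_{\mathcal C}|T-\lambda|,\qquad \mathcal E_k=\inf_T\sup_{\mathcal C_\kappa}|T-\ln\lambda|.$$

**Remark 1.** The best estimator returns the midpoint of the range of values compatible with $\mathcal L_k$. Hence $\mathcal E_k$ is half the supremum of $|\ln(\lambda^+/\lambda^-)|$ over pairs of problems in $\mathcal C_\kappa$ with the same $\mathcal L_k$. The corresponding statement holds for $\Delta_k$.

## III. Related work and shortcomings

The bound of [1] comes from the spectral variation inequality (see [4]) and reads
$$\lambda-\mu\le(\|A\|+\|B\|)^{1-1/s}\|E\|^{1/s}. \tag{2}$$
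The bound of [2, Sec. IV-B] is
$$\lambda-\mu\le\alpha(A^T)\|E\|_1,\qquad \alpha(A^T)=\|x\|_1/\min_i x_i, \tag{3}$$
where $x$ is the left Perron vector of $A$. The bounds that [2] derives from the inequalities of Bapat and Lindqvist need both Perron vectors. Neither paper gives a lower bound that applies to other estimators.

Matrix analysis offers bounds in which the dimension is replaced by the degree of a minimal polynomial [5], [6], or by singular value data [7]. The minimal polynomial of $B$ has degree at most $M+1$. Resolvent estimates such as those of Szehr [6] therefore already give the one-sided order $\lambda-\mu\le O(\epsilon^{1/(M+1)})$, and we do not claim that exponent as new. Theorem IV.2 adds the exact extremal function in the setting of [2]. These works compare two given operators. They do not address what can be recovered from $\mathcal L_k$.

Our estimator truncates the discrete Mori–Zwanzig recursion [8], also known as the transfer tensor method [9]. The contribution here is its worst-case analysis and its optimality. The proof compares two determinants at an eigenvalue, as Elsner does [4]. It also applies Jensen-type estimates to a finite-rank perturbation determinant, as in [10]. Our examples start from the classical Jordan block with a perturbed corner, which also appears in [2].

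## IV. New error bounds

### A. The exact bound for the one-step algorithm

**Lemma IV.1.** Let $Q\ge0$ be $M\times M$, with $\|Q\|_1\le b$ and $r(Q)=\mu$. For $z>\mu$,
$$\|(zI-Q)^{-1}\|_1\le\sum_{j=0}^{M-1}\frac{(b-\mu)^j}{(z-\mu)^{j+1}}.$$

*Proof.* The resolvent is non-negative. Its vector $f$ of column sums is positive and satisfies $zf=\mathbf 1+Q^Tf$.

Let $0\le t<\max_i f_i$ and $v=(f-t\mathbf 1)_+$. Some $i$ has $v_i>0$ and $(Q^Tv)_i\le\mu v_i$. Otherwise $Q^Tv\ge\mu'v$ for some $\mu'>\mu$, contradicting $r(Q)=\mu$. Since $f\le t\mathbf 1+v$, this $i$ satisfies $zf_i\le1+bt+\mu(f_i-t)$. Thus
$$t<f_i\le\frac{1+(b-\mu)t}{z-\mu}.$$
Put $t_0=0$ and $t_{j+1}=(1+(b-\mu)t_j)/(z-\mu)$. As long as $t_j<\max_i f_i$, the interval $(t_j,t_{j+1}]$ contains a component of $f$. There are only $M$ components, so $\max_i f_i\le t_M$. This is the stated sum. ∎

Several examples use the following device. Let $A_0\ge0$ be an $s\times s$ matrix whose states include $1,\dots,M$. Its *i.i.d. realization* with parameter $\tau>0$ is the problem
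$$p(j|i)=\frac1s,\qquad e^{c(i,j)}=s\,(A_0(i,j)+\tau),\qquad \phi(i)=\begin{cases}e_i,& i\in\{1,\dots,M\},\\ \tau e_1,&\text{otherwise.}\end{cases}$$
It satisfies $(\star)$. As $\tau\to0$, we have $A\to A_0$, and $\Pi$ tends to the coordinate projection on $1,\dots,M$. In the limit, $B$ consists of the first $M$ rows of $A_0$ and $E$ consists of the remaining rows. Norms and spectral radii converge accordingly.

**Theorem IV.2.** Assume $(\star)$, and let $b=\|B\|_1$ and $\epsilon=\|E\|_1>0$. Then $\lambda\le\Lambda$, where $\Lambda$ is the unique solution in $(\mu,\infty)$ of
$$\Lambda=\epsilon\Big(1+b\sum_{j=0}^{M-1}\frac{(b-\mu)^j}{(\Lambda-\mu)^{j+1}}\Big). \tag{4}$$
Conversely, for any $0\le\mu<b$ and $\epsilon>0$, there are problems satisfying $(\star)$ for which $(\|B\|_1,\|E\|_1,r(B),r(A))$ is arbitrarily close to $(b,\epsilon,\mu,\Lambda)$.

*Proof.* The right side of (4) decreases from $+\infty$ as $\Lambda$ increases from $\mu$, so the solution exists and is unique.

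Suppose $\lambda>\mu$ and normalize $\Phi$. Then $\|\Psi A\|_1=b$, and $Q=\Psi A\Phi$ satisfies the hypotheses of Lemma IV.1. The right Perron vector of $A$ obeys $V=(\lambda I-B)^{-1}EV$, so $1\le\epsilon\|(\lambda I-B)^{-1}\|_1$. Moreover,
$$(\lambda I-B)^{-1}=\lambda^{-1}\big(I+\Phi(\lambda I-Q)^{-1}\Psi A\big).$$
By the lemma, $\lambda$ is at most the right side of (4) evaluated at $\lambda$. Hence $\lambda\le\Lambda$.

For the converse, let $A_0$ have size $M+1$. Set $A_0(i,i)=\mu$ for $i\le M$, $A_0(i,i+1)=b-\mu$ for $i<M$, and $A_0(M,M+1)=b$. Fill the last row with $\epsilon$ and set all other entries to zero. The positive vector
$$V(M+1)=1,\qquad V(M-j)=\frac{b(b-\mu)^j}{(\Lambda-\mu)^{j+1}}\quad(0\le j<M)$$
satisfies $A_0V=\Lambda V$. So $r(A_0)=\Lambda$, and the i.i.d. realizations of $A_0$ give the claim. ∎

**Remark 2.** No continuous upper bound on $\lambda$ in terms of $M,\mu,\|B\|_1,\|E\|_1$ can improve on (4). When $\lambda>\mu$, multiplying out gives
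$$\lambda(\lambda-\mu)^M\le\epsilon\,(b+\lambda-\mu)^M\le\epsilon\,(\|A\|_1+\|B\|_1)^M.$$
In particular, (2) holds with $M+1$ in place of $s$.

**Remark 3.** The same example shows that (3) is tight within a factor $2$. Scale the left Perron vector of $A_0$ so that $x_{M+1}=1$. Then
$$x_1=\frac{\epsilon}{\Lambda-\mu},\qquad x_{i+1}=\frac{(b-\mu)x_i+\epsilon}{\Lambda-\mu}\quad(i<M),\qquad x_M=\frac{\Lambda-\epsilon}{b}.$$
As $\epsilon\to0$, the smallest entry is $x_1$ and $\|x\|_1\to1+\mu/b$. Thus $\alpha(A_0^T)\epsilon\sim(1+\mu/b)(\Lambda-\mu)$. For $\mu>0$, the coefficient in (3) has order $\epsilon^{-1+1/M}$ here.

### B. A bound for an estimator with memory

In this subsection $\Phi$ is any matrix of rank $M$, and $\|\cdot\|$ is the operator norm induced by any norm on $\mathbb C^s$. For $j\ge1$, let
$$G_j=\Psi A^j\Phi=\mathbb E[\phi(X_0)\phi(X_0)^T]^{-1}\,\mathbb E\Big[e^{\sum_{m<j}c(X_m,X_{m+1})}\phi(X_0)\phi(X_j)^T\Big],$$
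where the chain is stationary. Define recursively
$$K_j=G_j-\sum_{i=1}^{j-1}K_iG_{j-i}. \tag{5}$$
Let $\mu_k$ be the spectral radius of the block companion matrix with first block row $(K_1,\dots,K_k)$ and identity blocks just below the diagonal.

Then $\mu_1=\mu$, and $\mu_k$ is a $k$-step estimator. Replacing the expectations by running averages along one trajectory gives an algorithm that converges almost surely to $\mu_k$. This follows from the ergodic theorem and the continuity of the spectral radius.

**Theorem IV.3.** Let $\|B\|\le1$ and $\|E\|\le\epsilon$, where $0<\epsilon\le1$. Then
$$|\lambda-\mu_k|\le8\,\epsilon^{k/(M+k)}. \tag{6}$$
Also, whenever the right side is less than $1$,
$$\Big|\ln\frac{\lambda}{\mu_k}\Big|\le\frac8\lambda\Big(\frac{8\epsilon}{\lambda^2}\Big)^{k/M}. \tag{7}$$

The proof uses a minimum modulus estimate of the classical Poisson–Jensen type.

**Lemma IV.4.** Let $g$ be holomorphic near the disc $|w|\le\rho$, with $g(0)=1$ and $|g|\le H$ on that disc. Suppose $g$ has no zero in $|w|<\rho_0$, where $0<\rho_0<\rho$. Then for $|w|<\rho_0$,
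$$|g(w)|\ge(1-|w|/\rho_0)^{\nu},\qquad \nu=\frac{\ln H}{\ln(\rho/\rho_0)}.$$

*Proof.* Scale so that $\rho=1$, and put $\ell=\ln(1/\rho_0)$. Let $w_i$ be the zeros in the open disc, listed with multiplicity. Put $\ell_i=\ln(1/|w_i|)\le\ell$ and $\beta_i(w)=(w_i-w)/(1-\bar w_iw)$.

By the maximum principle, $u=-\ln|g/(H\prod_i\beta_i)|$ is a non-negative harmonic function. At the origin, $u(0)+\sum_i\ell_i=\ln H$.

Let $x=|w|<\rho_0$. Harnack's inequality gives $u(w)-u(0)\le2xu(0)/(1-x)$. Also $|\beta_i(w)|\ge(|w_i|-x)/(1-|w_i|x)$. Expanding in powers of $x$,
$$-\ln|g(w)|=u(w)-u(0)+\sum_i\ln\frac{|w_i|}{|\beta_i(w)|}\le\sum_{j\ge1}\frac{x^j}{j}\Big(2j\,u(0)+\sum_i2\sinh(j\ell_i)\Big).$$
By convexity of $\sinh$ on $[0,\infty)$, both $2j$ and $2\sinh(j\ell_i)/\ell_i$ are at most $e^{j\ell}/\ell$. The right side is therefore at most $\nu\sum_j(xe^\ell)^j/j=-\nu\ln(1-x/\rho_0)$. ∎

*Proof of Theorem IV.3.* **Step 1: two determinants.** Start from the identity
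$$A^{j-1}=E^{j-1}+\sum_{i=1}^{j-1}E^{i-1}BA^{j-1-i}.$$
Multiply by $\Psi A$ on the left and $\Phi$ on the right. Comparison with (5) gives $K_j=\Psi AE^{j-1}\Phi$.

Equip $\mathbb C^M$ with the norm $x\mapsto\|\Phi x\|$. Since $\Phi K_j=BE^{j-1}\Phi$,
$$\|K_j\|\le\epsilon^{j-1}. \tag{8}$$
For $|w|<1/\epsilon$, define
$$g(w)=\det\Big(I-\sum_{j\ge1}K_jw^j\Big),\qquad g_k(w)=\det\Big(I-\sum_{j=1}^kK_jw^j\Big).$$
Sylvester's determinant identity gives $\det(I-wA)=\det(I-wE)\,g(w)$. The zeros of $g$ are thus the reciprocals of the eigenvalues of $A$ of modulus greater than $\epsilon$. The zeros of $g_k$ are the reciprocals of the non-zero eigenvalues of the companion matrix.

By (8), both sums have norm at most $|w|/(1-\epsilon|w|)$. This is less than $1$ for $|w|<1/(1+\epsilon)$, so
$$R:=\max(\lambda,\mu_k)\le1+\epsilon.$$
Since $|\det X|\le\|X\|^M$, we also have $|g|,|g_k|\le(2/\epsilon)^M$ on $|w|\le1/(2\epsilon)$.

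**Step 2: comparison at a zero.** Suppose that $R\ge4\epsilon$, that $R_0>2\epsilon$, and that $\min(\lambda,\mu_k)\le R_0<R$. We claim
$$\Big(1-\frac{R_0}R\Big)^{\nu}\le\Big(\frac4R\Big)^M\Big(\frac\epsilon R\Big)^k,\qquad \nu=\frac{M\ln(2/\epsilon)}{\ln(R_0/(2\epsilon))}. \tag{9}$$
One of $g,g_k$ vanishes at a point $w_0$ with $|w_0|=1/R$. The other, call it $\tilde g$, has no zero in $|w|<1/R_0$. By Lemma IV.4, $|\tilde g(w_0)|$ is at least the left side of (9).

Write the two determinants at $w_0$ as $\det X=0$ and $\det(X+Y)=\tilde g(w_0)$, where $Y=\pm\sum_{j>k}K_jw_0^j$. By (8),
$$\|X\|\le1+\frac1{R-\epsilon},\qquad \|Y\|\le\frac{(\epsilon/R)^k}{R-\epsilon}.$$
For complex $t$ with $|t|\le(R/\epsilon)^k$, it follows that $\|X+tY\|\le3/(R-\epsilon)\le4/R$. Schwarz's lemma, applied to $t\mapsto\det(X+tY)$, bounds $|\tilde g(w_0)|$ by the right side of (9).

**Step 3: proof of (6).** Let $\omega=\epsilon^{k/(M+k)}\ge\epsilon$ and $R_0=\max\{\min(\lambda,\mu_k),4\omega\}$. It suffices to show $R-R_0\le4\omega$, so assume $R>R_0$. We have
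$$\ln\frac{R_0}{2\epsilon}\ge\ln\frac{2\omega}\epsilon\ge\frac M{M+k}\ln\frac2\epsilon,$$
and hence $\nu\le M+k$. Now (9) gives $(1-R_0/R)^{M+k}\le(4\omega/R)^{M+k}$, as required.

**Step 4: proof of (7).** Let $t=(4/\lambda)(8\epsilon/\lambda^2)^{k/M}<1/2$, and assume $\lambda\ne\mu_k$. Since $\lambda\le2$, we must have $8\epsilon<\lambda^2$, and so $\lambda>4\epsilon$.

Take $R_0=\max\{\min(\lambda,\mu_k),\lambda/2\}$. Then $\nu\le M/\gamma$, where $\gamma=\ln(\lambda/(4\epsilon))/\ln(2/\epsilon)$ lies in $(0,1)$. Note that
$$(\epsilon/\lambda)^\gamma=(4\epsilon/\lambda)(2/\lambda)^\gamma\le8\epsilon/\lambda^2.$$
Using $R\ge\lambda$ in (9), we obtain
$$1-R_0/R\le(4/\lambda)^\gamma(\epsilon/\lambda)^{\gamma k/M}\le t.$$
In particular $R_0>\lambda/2$, so $R_0=\min(\lambda,\mu_k)$. Therefore $|\ln(\lambda/\mu_k)|\le-\ln(1-t)\le2t$. ∎

## V. Lower bounds for all estimators

### A. Problems that $k$ transitions cannot separate

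Each example contains two corridors, $y_1,\dots,y_k$ and $y'_1,\dots,y'_k$, which look alike to the estimator. A window of $k$ transitions cannot show both how a corridor was entered and how it was left.

**Lemma V.1.** Let two problems have the same states, features and stationary distribution. Let $y_1,\dots,y_k,y_1',\dots,y_k'$ be distinct states. Take the chains stationary and write $c_0=c(X_0,X_1)$. Suppose:

- (a) $\phi(y_j)=\phi(y_j')$ for all $j$.
- (b) In the first problem, for $2\le j\le k$, interchanging $y_{j-1}$ and $y'_{j-1}$ turns the law of $(X_0,c_0)$ given $X_1=y_j$ into its law given $X_1=y'_j$.
- (c) The law of $(X_0,c_0,X_1)$ is the same in both problems once the values $y_k$ and $y_k'$ of $X_0$ are identified.

Then the two problems have the same $\mathcal L_k$.

*Proof.* Put $(U_\gamma f)(i)=\mathbb E[f(X_0)1\{c_0=\gamma\}\mid X_1=i]$. Let $O_\xi$ denote multiplication by $1\{\phi(\cdot)=\xi\}$. By the Markov property, the observation $(\xi_0,\gamma_1,\xi_1,\dots,\gamma_k,\xi_k)$ has probability
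$$\pi^TO_{\xi_k}U_{\gamma_k}\cdots O_{\xi_1}U_{\gamma_1}O_{\xi_0}\mathbf 1.$$
Let $\mathcal F_j=\{f:f(y_i)=f(y_i')\text{ for }j\le i\le k\}$. By (a), every $O_\xi$ preserves $\mathcal F_j$. By (b), the operators $U_\gamma$ of the first problem map $\mathcal F_j$ into $\mathcal F_{j+1}$ for $j<k$. So in the product above, $U_{\gamma_j}$ acts on an element of $\mathcal F_j\subseteq\mathcal F_k$. By (c), the operators of the two problems agree on $\mathcal F_k$. ∎

### B. Bounds uniform in $M$ and $k$

For $0\le a<1$ and $0<\theta\le1$, define matrices $W^\pm=W^\pm(m,a,\theta)$ on the states $1,\dots,m$ and the two corridors. Write $m+1$ for $y_1$. The entries are
$$W^\pm(i,i)=a,\qquad W^\pm(i,i+1)=1-a\qquad(i\le m),$$
$$W^\pm(y_j,y_{j+1})=W^\pm(y'_j,y'_{j+1})=\theta\quad(j<k),\qquad W^+(y_k,1)=W^-(y'_k,1)=\theta,$$
and all others are zero. The two matrices differ by an exchange of rows $y_k$ and $y_k'$.

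The only cycles of $W^-$ are loops, so $r(W^-)=a$. The matrix $W^+$ has one further cycle, and $z=r(W^+)$ is the root in $(a,1]$ of
$$(z-a)^mz^k=(1-a)^m\theta^k. \tag{10}$$
Thus $z\ge a+(1-a)\theta^{k/m}$. For $a>0$, concavity of the logarithm gives
$$\ln\frac{r(W^+)}{r(W^-)}\ge\theta^{k/m}\ln\frac1a. \tag{11}$$

**Theorem V.2.** For all $M,k\ge1$, $0<\epsilon\le1$ and $\kappa>0$,
$$\tfrac12\,\epsilon^{k/(M+k)}\le\Delta_k\le8\,\epsilon^{k/(M+k)},\qquad \tfrac\kappa2\,\epsilon^{k/M}\le\mathcal E_k\le8e^\kappa(8e^{2\kappa}\epsilon)^{k/M}.$$
The last inequality is asserted when its right side is less than $1$.

*Proof.* The upper bounds follow from Theorem IV.3.

For the lower bounds, take the i.i.d. realizations of $W^\pm(M,a,\epsilon)$. All corridor states have feature $\tau e_1$, which gives condition (a) of Lemma V.1. For $j\ge2$, the cost columns $y_j$ and $y_j'$ differ by an exchange of the entries $y_{j-1}$ and $y'_{j-1}$, which gives (b). Condition (c) holds because $\pi$ is uniform and the two problems differ by an exchange of rows $y_k$ and $y'_k$.

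As $\tau\to0$, the limits of $\|B\|_1$ and $\|E\|_1$ are at most $1$ and $\epsilon$. Subtracting a common $o(1)$ constant from the costs therefore puts both problems in $\mathcal C$. If $a>e^{-\kappa}$, they lie in $\mathcal C_\kappa$ for small $\tau$.

Now apply Remark 1. For $\Delta_k$, take $a=0$ in (10). For $\mathcal E_k$, let $a\downarrow e^{-\kappa}$ in (11). ∎

**Remark 4.** A non-negative matrix with row and column sums at most $t$ has $\ell_p$ norm at most $t$ for every $p\in[1,\infty]$. Since $\pi$ is uniform in these examples, Theorem V.2 holds unchanged for every $\ell_p$ and $L^p(\pi)$ norm. It also holds if $(\star)$ is dropped from the definition of the classes.

### C. The exact constant

**Theorem V.3.** Fix $M,k\ge1$ and $\kappa>0$, and let $\Gamma=e^{\kappa(1+k/M)}(1-e^{-\kappa})^{1-1/M}$. As $\epsilon\to0$,
$$\mathcal E_k=\big(2^{1/M-1}\,\Gamma+o(1)\big)\epsilon^{k/M},\qquad \sup_{\mathcal C_\kappa}\Big|\ln\frac\lambda{\mu_k}\Big|\le(\Gamma+o(1))\,\epsilon^{k/M}.$$

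*Proof.* **Upper bounds.** Take any sequence of pairs of problems in $\mathcal C_\kappa$, labelled $\pm$, with equal $\mathcal L_k$ and with $\epsilon\to0$. The members of a pair may coincide. It suffices to prove the required estimates along a subsequence.

Put
$$f^\pm(z)=\det\Big(zI-\sum_{j\ge1}K^\pm_jz^{1-j}\Big).$$
Let $f_k$ be the same determinant with the sum stopped at $j=k$. It is common to the two problems.

Normalize $\Phi$ in each problem separately. This conjugates the $K_j^\pm$ and leaves the three functions unchanged. Now (8) holds in $\|\cdot\|_1$, so along a subsequence $K_1^\pm\to Q^\pm$, with $Q^\pm\ge0$ and $\|Q^\pm\|_1\le1$. The two limits have the same characteristic polynomial $\chi$. All three functions tend to $\chi$ locally uniformly on $z\neq0$. By (6), applied with window lengths $1$ and $k$, the numbers $\lambda^\pm$ and $\mu_k$ tend to $a:=r(Q^\pm)\in[e^{-\kappa},1]$.

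Let $F,\tilde F$ be two of the three functions, and let $R\ge\tilde R$ be the largest moduli of their zeros. Choose a zero $z_0$ of $F$ with $|z_0|=R$. Along a further subsequence, $z_0$ tends to a root $z_*$ of $\chi$, of some multiplicity $d$. By Hurwitz's theorem, exactly $d$ zeros of $\tilde F$ tend to $z_*$. Each is at distance at least $R-\tilde R$ from $z_0$. Factoring them out gives
$$|\tilde F(z_0)-F(z_0)|=|\tilde F(z_0)|\ge\Big(\frac{|\chi^{(d)}(z_*)|}{d!}+o(1)\Big)(R-\tilde R)^d. \tag{12}$$
On the other hand, (8) and the first-order expansion of the determinant give
$$f_k(z_0)-f^\pm(z_0)=z_*^{-k}\operatorname{tr}\big(\operatorname{adj}(z_*I-Q^\pm)K^\pm_{k+1}\big)+o(\epsilon^k). \tag{13}$$
This is $O(\epsilon^k)$. So if $d<M$, then $R-\tilde R=o(\epsilon^{k/M})$.

If $d=M$, then $z_*=a$ and $\chi(z)=(z-a)^M$. Lemma IV.1 yields
$$\|\operatorname{adj}(aI-Q^\pm)\|_1=\lim_{t\downarrow0}t^M\|((a+t)I-Q^\pm)^{-1}\|_1\le(1-a)^{M-1}.$$
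The adjugate of a singular matrix has rank at most one. The trace of a matrix of rank at most one is bounded in modulus by its norm. Hence (13) has modulus at most $((1-a)^{M-1}a^{-k}+o(1))\epsilon^k$.

In both cases, (12) gives
$$|\lambda^\pm-\mu_k|^M\le\big((1-a)^{M-1}a^{-k}+o(1)\big)\epsilon^k,$$
$$|\lambda^+-\lambda^-|^M\le\big(2(1-a)^{M-1}a^{-k}+o(1)\big)\epsilon^k.$$
Passing to logarithms divides each difference by $a+o(1)$. The function $a^{-1-k/M}(1-a)^{1-1/M}$ is decreasing and equals $\Gamma$ at $a=e^{-\kappa}$. With Remark 1, this proves both upper bounds.

**Lower bound.** To gain the factor $2^{1/M}$, we make the residuals of the two problems take opposite signs at the corridor exit.

Fix $a\in(e^{-\kappa},1)$ and let $\epsilon$ be small. Use the states $1,\dots,M$ and two corridors, and write $M+1$ for $y_1$. Put $h_i=1-a$ for $i<M$ and $h_M=1$. The problems $\pm$ have the following transitions.

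| Transition | Probability | $e^{c}$ |
|---|---|---|
| $i\to i$, for $i\le M$ | $1/2$ | $2a$ |
| $i\to i+1$, for $i\le M$ | $1/2$ | $2h_i$ |
| $y_j\to y_{j+1}$ and $y_j'\to y_{j+1}'$, for $j<k$ | $1$ | $\epsilon$ |
| $y_k\to1$ | $\epsilon\pm\epsilon$ | $1$ |
| $y_k'\to1$ | $\epsilon\mp2\epsilon^2/(1-2\epsilon)$ | $1$ |
| $y_k\to2$ and $y_k'\to2$ | $\epsilon$ | $h_1/a$ |
| $y_k\to y_1'$ and $y_k'\to y_1'$ | the remainder | $\tau$ |

Set $\phi(i)=e_i$ for $i\le M$ and $\phi(y_k)=\phi(y_k')=(\epsilon/a)e_1$. The other corridor states have feature $\tau e_1$.

Both chains are irreducible and aperiodic. In both, $\pi$ is proportional to the weights

- $2\epsilon$ at state $1$ and at each $y_j$,
- $4\epsilon$ at each of the states $2,\dots,M$,
- $1-2\epsilon$ at each $y_j'$.

With these weights, the total flows from $\{y_k,y_k'\}$ to $1$, $2$ and $y_1'$ are $\epsilon$, $\epsilon$ and $1-2\epsilon$ in both problems. This gives condition (c) of Lemma V.1. Conditions (a) and (b) are immediate, so the two laws $\mathcal L_k$ agree.

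Consider the limit $\tau=0$, and write $A=B_0+E_0$ as follows. The matrix $B_0$ contains the first $M$ rows of $A$. Its rows $y_k$ and $y_k'$ equal $\epsilon/a$ times row $1$, and its other rows vanish. Then $E_0$ contains the entries $\epsilon$ along the corridors, together with
$$E_0(y_k,1)=\pm\epsilon,\qquad E_0(y_k',1)=\mp\frac{2\epsilon^2}{1-2\epsilon}.$$
The columns of $B_0$ lie in the range of $\Phi$, and $\Phi^TDE_0=0$. Hence $B=B_0$ and $E=E_0$. In particular, $\|B\|_1=1+O(\epsilon)$ and $\|E\|_1=\epsilon/(1-2\epsilon)$.

Still at $\tau=0$, we have $\lambda^\pm\ge a$, and $\lambda^\pm\to a$ as $\epsilon\to0$. Also $\lambda^+>a$, because state $1$ then lies on a cycle other than its loop. Whenever $\lambda=\lambda^\pm$ exceeds $a$, the eigenvector equations give
$$V(y_k)=\frac\epsilon\lambda\Big(\frac\lambda a\pm1\Big)V(1),\qquad V(y_1)=\Big(\frac\epsilon\lambda\Big)^{k-1}V(y_k),\qquad V(1)=\frac{(1-a)^{M-1}}{(\lambda-a)^M}V(y_1).$$
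They also force $V=0$ if $V(1)=0$. Therefore
$$(\lambda-a)^M=(1-a)^{M-1}(\epsilon/\lambda)^k(\lambda/a\pm1).$$
It follows that
$$(\lambda^+-a)^M\sim2(1-a)^{M-1}(\epsilon/a)^k,\qquad (\lambda^--a)^M=o(\epsilon^k).$$

For each $\epsilon$, choose $\tau>0$ so small that the norms and Perron roots move by at most $\epsilon^{k+2}$. Subtracting a common $O(\epsilon)$ constant from the costs puts both problems in $\mathcal C_\kappa$ and preserves $\lambda^+/\lambda^-$. By Remark 1,
$$\liminf_{\epsilon\to0}\epsilon^{-k/M}\mathcal E_k\ge2^{1/M-1}a^{-1-k/M}(1-a)^{1-1/M}.$$
Let $a\downarrow e^{-\kappa}$. ∎

**Corollary 1.** An error bound $C\epsilon$ for $\ln\lambda$ on $\mathcal C_\kappa$, valid for all small $\epsilon$ with $C$ depending only on $M,k,\kappa$, is achievable by a $k$-step estimator if and only if $k\ge M$. For $k=M$, (7) gives $|\ln(\lambda/\mu_M)|\le64\epsilon/\lambda^3$ whenever the right side is less than $1$.

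## VI. Other limits on improvements over [1] and [2]

### A. Bounded costs and plain state aggregation

The examples above use very negative costs and unequal feature values. Both can be avoided at the price of one feature.

**Theorem VI.1.** Let $M\ge2$, $\kappa>0$, $a=e^{-\kappa}$ and $0<\epsilon\le4a(1-a)$. Consider the problems in which

- $P$ is doubly stochastic,
- the features are the indicators of a partition into $M$ cells,
- $c(i,j)\in\{0,-\kappa\}$ depends only on the cell of $i$,
- $\|B\|_p\le1$ and $\|E\|_p\le\epsilon$ for every $p\in[1,\infty]$.

On this class, every $k$-step estimator of $\ln\lambda$ has worst-case error at least
$$\frac\kappa2\Big(\frac\epsilon4\Big)^{k/(M-1)}.$$

*Proof.* Let $m=M-1$ and $\theta=\epsilon/(4a)\le1-a$. Extend $W=W^\pm(m,a,\theta)$ by $N\ge2k$ zero rows and columns, whose states we call the reservoir. All row and column sums of $W$ are at most $1$. Put
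$$u=\mathbf 1-W\mathbf 1,\qquad v=\mathbf 1-W^T\mathbf 1,\qquad Z=\mathbf 1^Tu\ge N,\qquad P=W+uv^T/Z.$$
Then $P$ is doubly stochastic, so all states are recurrent. Every state leads to every reservoir state, and those states have loops. Hence $P$ is irreducible and aperiodic.

The cells are $\{1\},\dots,\{m\}$, with cost $0$, and the set of all other states, with cost $-\kappa$. The two problems differ by an exchange of rows $y_k$ and $y_k'$. For $j\ge2$, column $y_j$ of $P$ is $\theta e_{y_{j-1}}+(1-\theta)u/Z$, and likewise with primes. Since $u(y_{j-1})=u(y'_{j-1})$, Lemma V.1 applies.

The matrix $\Pi$ is doubly stochastic, so $\|B\|_p\le1$. Let $W_0$ be $W$ with its first $m$ rows set to zero. Then
$$E=a(I-\Pi)\big(W_0-W_0\mathbf 1v^T/Z\big).$$
Both matrices in the last bracket have row and column sums at most $\theta$. Thus $\|E\|_p\le4a\theta=\epsilon$.

The functions constant on the reservoir form an $A$-invariant space containing $\mathbf 1$. So the restriction of $A$ to this space has spectral radius $\lambda$. Its dimension does not depend on $N$. As $N\to\infty$, the restriction tends to a block triangular matrix with diagonal blocks $W^\pm(m,a,a\theta)$ and $a$. Hence $\lambda^\pm\to r(W^\pm(m,a,\epsilon/4))$. Any estimator errs by at least half of $|\ln(\lambda^+/\lambda^-)|$ on one of the two problems, and (11) completes the proof. ∎

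**Remark 5.** On this class, the constant guess $-\kappa/2$ has error at most $\kappa/2$. For fixed $k$ and $\epsilon$, the lower bound tends to $\kappa/2$ as $M\to\infty$. So no guarantee independent of $M$ can beat ignoring the data, however small the residual is.

**Remark 6.** The obstruction needs asymmetry. Suppose $DA$ is symmetric, and split $L^2(\pi)$ into the ranges of $\Pi$ and $I-\Pi$. The diagonal blocks of $A$ have norms $\mu$ and $r(E)$, and the off-diagonal block has norm $r(EB)^{1/2}$. Comparing with the $2\times2$ matrix of these norms gives $\mu\le\lambda$ and
$$(\lambda-\mu)(\lambda-\|E\|)\le\|E\|\,\|B\|$$
in any operator norm. This is the bound (4) with $M=1$.

### B. A longer lookahead

The usual way to use $n$ transitions is to apply the method of [1] to $A^n$. This gives the estimate $\tilde\mu_n=r(G_n)^{1/n}$. Unlike (5), it does not improve the exponent.

**Theorem VI.2.** Fix $M,n\ge1$ and $\kappa>0$. There is $C>0$ such that, for all small $\epsilon$,
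$$\sup_{\mathcal C_\kappa}|\ln(\lambda/\tilde\mu_n)|\ge C\epsilon^{1/M}.$$

*Proof.* Take $A_0=W^+(M,a,\epsilon)$ with corridors of length one and $e^{-\kappa}<a<1$. As in Theorem V.2, it suffices to work in the limit $\tau\to0$ of the i.i.d. realization. There $G_n$ is the leading $M\times M$ block of $A_0^n$. By (10),
$$\lambda-a\sim(1-a)(\epsilon/a)^{1/M}.$$

The matrix $G_n-a^nI$ is non-negative and has spectral radius $\tilde\mu_n^n-a^n$. At $\epsilon=0$ it is strictly upper triangular, with superdiagonal entries $na^{n-1}(1-a)$. Counting walks through $y_1$ shows that its $(M,1)$ entry is $(n-1)a^{n-2}(1-a)\epsilon+O(\epsilon^2)$.

Multiply its $(i,j)$ entry by $\epsilon^{(j-i-1)/M}$. This is a diagonal similarity followed by division by $\epsilon^{1/M}$. As $\epsilon\to0$, only the superdiagonal and the $(M,1)$ entry survive. Hence
$$\epsilon^{-1}(\tilde\mu_n^n-a^n)^M\to\big(na^{n-1}(1-a)\big)^{M-1}(n-1)a^{n-2}(1-a).$$
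Equivalently, $(\tilde\mu_n-a)/(\lambda-a)\to(1-1/n)^{1/M}<1$, which proves the claim. ∎

## VII. Conclusion

What a small residual $\|A-\Pi A\|$ guarantees depends on the number of features and the length of the observed window. For one-step methods the optimal exponent in the cost is $1/M$, and the algorithm of [1] is asymptotically within a factor $2$ of the best such method. A linear difference term free of eigenvector information requires windows of $M$ transitions, and that many suffice.

These results concern the limiting approximation error under a fixed policy. They do not address the choice of $k$ from finite data or the control problem. The exact constant for uniformly bounded costs also remains to be found.
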